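# The Worst-Case Value of Flexibility in Robust Location-Transportation Problems with Bounded Demand Deviations

Claude

*Autonomous unpublished manuscript*

This article determines how much profit can be lost by the six conservative approximations that Ardestani-Jaafari and Delage (2018) proposed for the robust location-transportation problem with budgeted uncertainty, when no demand deviates from its nominal value by more than a fraction $\varepsilon<1$. For given capacities, the four lifted models secure a fraction $2\sqrt{1-\varepsilon}/(1+\sqrt{1-\varepsilon})$ of the fully flexible worst-case operating profit. The two plain affine models secure $2\sqrt{1-\varepsilon}/(\sqrt{1+\varepsilon}+\sqrt{1-\varepsilon})$. When capacities are optimized and there are no fixed costs, the ratio for the lifted models becomes $(1-\varepsilon)/(1-\varepsilon+\varepsilon s)$, where $s$ is the share of operating profit that an optimal plan spends on capacity. These guarantees hold for every network, horizon and budget, and single-period examples on expander networks show that they are tight for each model. Assuming the Small-Set Expansion Hypothesis and P ≠ NP, no polynomial-time method can always certify a larger fraction of operating profit than the simplest lifted model does. For general polyhedral uncertainty sets, P ≠ NP suffices. We prove corresponding hardness results for capacity planning.

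*Key words*: facility location, robust optimization, decision rules, worst-case analysis, expander graphs, hardness of approximation

## 1. Introduction

A firm that builds capacity before it knows its demand can later redirect that capacity toward the customers who actually order. Accounting exactly for this flexibility is computationally hard, so planners restrict shipments to simple decision rules. It is then important to know how much profit a rule can give up, and whether a more elaborate method would give up less.

We study these questions for the multi-period robust location-transportation problem (MRLTP) of Ardestani-Jaafari and Delage (2018), with $L$ sites, $N$ customers and $T$ periods. A *plan* consists of opening decisions $I\in\{0,1\}^L$ and capacities $Z\ge0$, with $Z_i=0$ whenever $I_i=0$. Given capacity costs $C\ge0$ and fixed costs $K\ge0$, the problem is

$$\text{(MRLTP)}\qquad f^*=\max_{(I,Z)}\ f(I,Z),\qquad f(I,Z):=G(Z)-C^\top Z-K^\top I .$$

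Here $G(Z):=\min_{D\in\mathcal D}\sum_t h(Z,D^t)$ is the worst-case *operating profit*, and

$$h(Z,D^t):=\max_{Y\ge0}\Big\{\sum_{i,j}w_{ij}Y_{ij}\ :\ \sum_iY_{ij}\le D^t_j\ \ \forall j,\quad \sum_jY_{ij}\le Z_i\ \ \forall i\Big\}.$$

The margin $w_{ij}$ is the unit price less production and transportation costs. Demand lies in the budgeted set

$$\mathcal D=\{D:\ D_j^t=\bar D_j^t+\hat D_j^t\delta_j^t,\ \ \|\delta\|_\infty\le1,\ \ \|\delta\|_1\le\Gamma\}.$$

Ardestani-Jaafari and Delage introduced six conservative approximations of this problem. They proved that some or all of them are exact when $C=0$, $\Gamma=1$ or $\Gamma=NT$. Outside these cases their evidence is numerical, and it shows gaps that grow with the relative size of the demand deviations. We take this size as our parameter.

**Assumption 1.** For some $\varepsilon\in(0,1)$, we have $0\le\hat D_j^t\le\varepsilon\bar D_j^t$ for all $j$ and $t$.

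This assumption holds throughout, and we write $q:=1-\varepsilon$ and $r:=\varepsilon/(1-\varepsilon)$. The contributions are as follows.

1. We give guarantees for all six models that do not depend on the size of the network, the horizon or the budget. To first order in $\varepsilon$, the share of operating profit lost is at most $\varepsilon/2$ for plain affine rules and $\varepsilon/4$ for lifted rules, compared with $\varepsilon$ for static shipments. A companion bound on net profit has the known exactness result for $C=0$ as its endpoint.

2. We construct single-period instances, without fixed costs, on which these guarantees are asymptotically attained. The loss affects the true profit of the recommended capacities as well as the reported bound. Of the refinements that distinguish the six models, only the separation of upward from downward deviations improves the worst-case ratio.

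3. We show that the guarantees of the simplest lifted model are the best that can be certified in polynomial time. For budgeted sets this assumes the Small-Set Expansion Hypothesis and P ≠ NP. For general polyhedral sets it assumes only P ≠ NP.

Section 2 discusses earlier work and Section 3 recalls the models. Section 4 proves the guarantees, Section 5 gives the matching examples, and Section 6 states the hardness results. Section 7 concludes.

## 2. Prior work

Atamtürk and Zhang (2007) established the intractability of two-stage robust network flow problems, and Zeng and Zhao (2013) gave an exact decomposition method for the location-transportation case. Baron et al. (2011) proposed a tractable model with static production.¹ Ardestani-Jaafari and Delage (2018) improved on it by using the affine rules of Ben-Tal et al. (2004) and the lifting of Chen and Zhang (2009).

Most guarantees for affine rules concern cost minimization with covering constraints. Bertsimas and Goyal (2012) proved an $O(\sqrt m)$ bound for $m$ uncertain parameters. El Housni and Goyal (2021) proved an optimal $O(\log n/\log\log n)$ bound for budgeted sets and $n$ recourse variables. Bertsimas et al. (2011) and Bertsimas and Bidkhori (2015) gave bounds in terms of the geometry of the uncertainty set, and our elementary baseline for static shipments is a scaling argument of that kind.

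Closer to our maximization setting, Bertsimas et al. (2016) proved a tight factor $\Gamma+1$ between deterministic and randomized network interdiction, where $\Gamma$ arcs are removed entirely. Thomä et al. (2024) showed that the benefit of lifting in robust problems depends on how tightly the lifted set is described. Leclère (2026) characterized when affine recourse is exact for every right-hand side. We are not aware of an earlier tight ratio, or approximation threshold, for the MRLTP under Assumption 1.

Several of our tools are borrowed. The minimax step in Section 4 extends the argument of Ardestani-Jaafari and Delage (2018) for $C=0$. That sparse expanders pool capacity almost perfectly is the theme of Chou et al. (2011). Testing different constraints of an affine rule at different scenarios is the duality of Ardestani-Jaafari and Delage (2021), in the form also used by Leclère (2026). Building those scenarios from graph distances follows the integrality gap constructions of Leighton and Rao (1999) and Charikar et al. (2009). The sources of the hardness arguments are given in Section 6.

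## 3. Three families of conservative approximations

Each model restricts the shipments to a class of functions of demand, requires feasibility in every scenario, and maximizes worst-case profit. We group the six models and their static benchmark into three families.

- **Static.** In RC, shipments are constant.
- **Affine.** In RFVB1, $Y_{ij}^t$ is affine in $D_j^t$. In AARC, it is affine in the whole vector $D^t$.
- **Lifted.** Write $D=\bar D+D^+-D^-$, where $D_j^{t\pm}=\hat D_j^t\delta_j^{t\pm}$, $\delta^\pm\ge0$, $\|\delta^++\delta^-\|_\infty\le1$ and $\|\delta^++\delta^-\|_1\le\Gamma$. In RFVB2, $Y_{ij}^t$ is affine in $(D_j^{t+},D_j^{t-})$. In LAARC, it is affine in $(D^{t+},D^{t-})$. ELAARC also lets deliveries to customer $j$ exceed demand by an affine amount $\theta_j^t\ge0$, at a unit penalty of $\max_iw_{ij}$. HD-ELAARC further lets the rules depend on past deviations.

For a model $\mathcal M$, we write $G_{\mathcal M}$, $f_{\mathcal M}$ and $f^*_{\mathcal M}$ for the counterparts of $G$, $f$ and $f^*$. Proposition 2 of Ardestani-Jaafari and Delage (2018) gives

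$$G_{\rm RC}\le G_{\rm RFVB1}\le\{G_{\rm AARC},\,G_{\rm RFVB2}\}\le G_{\rm LAARC}\le G_{\rm ELAARC}\le G_{\text{HD-ELAARC}}\le G. \tag{1}$$

When $G(Z)>0$, we call $s(Z):=C^\top Z/G(Z)$ the *capital intensity* of the plan. Our results are stated in terms of the quantities in Table 1.

**Table 1** Constants associated with each family

| Family | Models | $\rho_{\mathcal M}$ | $\sigma_{\mathcal M}(s)$ |
|---|---|---|---|
| Static | RC | $1/(1+r)$ | $1$ |
| Affine | RFVB1, AARC | $2/(1+\sqrt{1+2r})$ | $\min\{1,2s\}$ |
| Lifted | RFVB2, LAARC, ELAARC, HD-ELAARC | $2/(1+\sqrt{1+r})$ | $s$ |

## 4. Performance guarantees

**Theorem 1.** *Under Assumption 1, each model $\mathcal M$ in Table 1 satisfies the following.*

*(a) $G_{\mathcal M}(Z)\ge\rho_{\mathcal M}\,G(Z)$ for every $Z\ge0$.*

*(b) For every plan $(I,Z)$ with $G(Z)>C^\top Z$,*

$$f^*_{\mathcal M}\ \ge\ \frac{G(Z)-C^\top Z}{1+r\,\sigma_{\mathcal M}(s(Z))}-K^\top I .$$

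Both parts come from one trade-off between capacity and operating profit. Given a width $\omega>0$ and a parameter $p\in[0,1]$, define

$$\kappa:=\frac{1+\omega}{(1+\omega p)^2},\qquad \varphi(x):=\kappa x+\frac{1-x}{1+\omega x}\quad(x\ge0). \tag{2}$$

Since $\varphi'(x)=\kappa-(1+\omega)/(1+\omega x)^2$, the function $\varphi$ is strictly convex and is minimized at $p$. In particular, $\varphi(p)\le\varphi(0)=1$ and $\varphi(p)\le\varphi(1)=\kappa$.

**Lemma 1.** *Let $\mathcal U$ be a nonempty compact convex subset of a box $[\ell,(1+\omega)\ell]$ with $\ell\ge0$, and let $Z\ge0$. There is a rule $Y_{ij}^t=X_{ij}^tD_j^t+W_{ij}^t$ that is feasible on the whole box for the capacities $\kappa Z$, and whose worst-case profit over $\mathcal U$ is at least $\varphi(p)\min_{D\in\mathcal U}\sum_th(Z,D^t)$.*

*Proof:* Pairs $(j,t)$ with $\ell_j^t=0$ have no demand and can be dropped. The rules of the stated form that are feasible on the box then form a compact convex set. Profit is affine in the rule for fixed demand, and affine in demand for a fixed rule. By the minimax theorem, it suffices to find, for each scenario $E\in\mathcal U$, a feasible rule that earns at least $\varphi(p)\sum_th(Z,E^t)$ at $E$.

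Let $y$ be optimal shipments for capacities $Z$ and demand $E$. Note that $y_{ij}^t=0$ whenever $w_{ij}<0$. Fix $(j,t)$ and suppress these indices. Let $\chi$ be the affine function that agrees with the concave function $D\mapsto\min\{D,\kappa E\}$ at $\ell$ and at $(1+\omega)\ell$. Between these two points,

$$0\le\chi(D)\le\min\{D,\kappa E\}. \tag{3}$$

Write $E=(1+\omega x)\ell$ with $x\in[0,1]$. There are three cases.

- If $\kappa E\le\ell$, then $\chi(E)=\kappa E$.
- If $\kappa E\ge(1+\omega)\ell$, then $\chi(E)=E$.
- Otherwise, $\chi(E)=(1-x)\ell+x\kappa E=\varphi(x)E$.

In each case $\chi(E)\ge\varphi(p)E$.

Now set $Y_{ij}^t(D):=y_{ij}^t\,\chi_j^t(D_j^t)/E_j^t$. By (3), $0\le Y_{ij}^t(D)\le\kappa y_{ij}^t$ and $\sum_iY_{ij}^t(D)\le D_j^t$ on the box, so the rule is feasible. At $E$, every shipment is at least $\varphi(p)y_{ij}^t$, which gives the required profit. □

*Proof of Theorem 1:* For RC, multiply optimal shipments for $(Z,\bar D)$ by $q$. The result is feasible in every scenario for the capacities $qZ$. Hence $G_{\rm RC}(Z)\ge G_{\rm RC}(qZ)\ge qG(Z)$. Since $q=1/(1+r)$, both parts follow.

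For RFVB1, apply Lemma 1 with $\mathcal U=\mathcal D$, $\ell=q\bar D$ and $\omega=2r$. For RFVB2, apply it with $\mathcal U=\{D\in\mathcal D:D\le\bar D\}$, $\ell=q\bar D$ and $\omega=r$, and evaluate the resulting rule at $\bar D-D^-$. This vector lies in $\mathcal U$ and does not exceed the realized demand. By (1), every affine or lifted model therefore satisfies

$$G_{\mathcal M}(\kappa Z)\ge\varphi(p)\,G(Z)\qquad\text{for all }p\in[0,1],$$

with the width $\omega$ of its family.

For (a), take $p=1/(1+\sqrt{1+\omega})$. Then $1+\omega p=\sqrt{1+\omega}$, so $\kappa=1$ and

$$\varphi(p)=p+\frac{1-p}{1+\omega p}=\frac2{1+\sqrt{1+\omega}}. \tag{4}$$

For (b), take $p=s:=s(Z)$. Then

$$f_{\mathcal M}(I,\kappa Z)+K^\top I\ \ge\ (\varphi(s)-\kappa s)\,G(Z)=\frac{G(Z)-C^\top Z}{1+\omega s}.$$

For an affine model with $s>1/2$, use the bound for RC and (1) instead. □

Because the models are conservative, the same bound controls the quality of the plans they recommend.

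**Corollary 1.** *Suppose that $f^*>0$. Let $(I,Z)$ be an optimal plan, let $\sigma=\sigma_{\mathcal M}(s(Z))$, and let $(I_{\mathcal M},Z_{\mathcal M})$ be optimal for $\mathcal M$. Then*

$$\frac{f^*-f(I_{\mathcal M},Z_{\mathcal M})}{f^*}\ \le\ \frac{f^*-f^*_{\mathcal M}}{f^*}\ \le\ \Big(1+\frac{K^\top I}{f^*}\Big)\frac{\varepsilon\sigma}{1-\varepsilon+\varepsilon\sigma}.$$

When $C=0$, we have $\sigma=0$ for all six adjustable models, and their exactness is recovered.

## 5. Examples that attain the guarantees

The rule in Lemma 1 looks at one customer at a time, so one might expect rules that observe the whole market to have a better guarantee. They do not.

**Theorem 2.** *Let $\varepsilon,s\in(0,1)$ and $\tau>0$, and let $\mathcal M$ be a model in Table 1. Each of the following occurs in some single-period instance with $K=0$, metric transportation costs, an integer budget, and $\bar D_j=1$, $\hat D_j=\varepsilon$ for all $j$.*

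*(a) Some $Z$ with $G(Z)>0$ satisfies $G_{\mathcal M}(Z)\le(\rho_{\mathcal M}+\tau)\,G(Z)$.*

*(b) We have $f^*>0$, every optimal plan has capital intensity in $[s,s+\tau]$, and every plan $(I_{\mathcal M},Z_{\mathcal M})$ that is optimal for $\mathcal M$ satisfies*

$$f^*_{\mathcal M}\ \le\ f(I_{\mathcal M},Z_{\mathcal M})\ \le\ \Big(\frac1{1+r\,\sigma_{\mathcal M}(s)}+\tau\Big)f^* .$$

The examples use sparse, well-connected networks. A fully flexible firm can reroute along long paths, so only total demand matters to it. An affine rule must remain feasible when a whole neighborhood is high or low at once, and this prevents it from pooling capacity.

### 5.1. Networks that pool capacity

Let $H$ be a bipartite graph on $N$ facilities and $N$ customers. The *instance of $H$* has $T=1$, $K=0$, $\bar D_j=1$ and $\hat D_j=\varepsilon$. The price is 2 and production is free. The distance between two distinct locations is 1 if they are adjacent in $H$ and 2 otherwise, which defines a metric. Thus $w_{ij}=1$ on the edges of $H$ and $w_{ij}=0$ elsewhere.

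We call $H$ a *$\zeta$-disperser* if every set of at least $\zeta N$ facilities has an edge to every set of at least $\zeta N$ customers.

**Lemma 2.** *Let $\zeta\in(0,1)$.*

*(a) For every $N$, there is a $\zeta$-disperser with a perfect matching and maximum degree at most $\lceil2/\zeta^2\rceil$.*

*(b) If $H$ is a $\zeta$-disperser, $0<m\le1$ and $N-\varepsilon\Gamma\ge(m-\zeta)N$, then $G(m\mathbf 1)\ge(m-3\zeta)N$.*

*Proof:* (a) Take the union of $\lceil2/\zeta^2\rceil$ independent uniform perfect matchings. One matching has no edge between two given sets of size at least $\zeta N$ with probability at most $(1-\zeta)^{\zeta N}\le e^{-\zeta^2N}$. There are at most $4^N$ pairs of sets, and $4^Ne^{-2N}<1$.

(b) Fix $D\in\mathcal D$. Its entries are at most 2 and sum to at least $(m-\zeta)N$. By the max-flow min-cut theorem, $h(m\mathbf 1,D)$ is the least weight of a vertex cover of $H$, where each facility weighs $m$ and customer $j$ weighs $D_j$. No edge joins two vertices outside a cover. The cover therefore omits fewer than $\zeta N$ facilities or fewer than $\zeta N$ customers. Its weight is at least $(m-\zeta)N$ in the first case and $(m-3\zeta)N$ in the second. □

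### 5.2. An upper bound for affine and lifted rules

Let $\alpha=1$ if $\mathcal M$ is lifted and $\alpha=2$ if $\mathcal M$ is affine.

**Lemma 3.** *Let $H$ have maximum degree at most $d$ and no isolated customer. Let $0<p<1/\alpha$, let $R$ be a positive integer, and suppose that $\Gamma\ge(1-\alpha p)N+(d+1)^R$. Then, for every $Z\ge0$,*

$$G_{\mathcal M}(Z)\ \le\ \Big(p+\frac1R\Big)\mathbf 1^\top Z+(1-p)\,qN .$$

*Proof:* Represent demands by $x\in[0,1]^N$ through $D_j=q+\alpha\varepsilon x_j$. For a lifted model, take $D^+=0$ and $D_j^-=\varepsilon(1-x_j)$. In both families, coordinate $j$ uses $|1-\alpha x_j|\le1$ units of budget. Put $\bar x:=p\mathbf 1$. By the assumption on $\Gamma$, every point of $[0,1]^N$ that differs from $\bar x$ in at most $(d+1)^R$ coordinates is a scenario.

Fix a feasible rule. Its shipments $Y_{ij}$ and excess deliveries $\theta_j$ are affine in $x$ and nonnegative in every scenario. We take $\theta=0$ in the models without penalties. The unit penalty is 1.

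For each vertex $v$ of $H$, whether a facility or a customer, define a vector indexed by the customers:

$$\psi_k^v:=\max\{0,\ 1-\operatorname{dist}_H(v,k)/R\}.$$

For each vertex $v$ and each edge $ij$, set

$$a^v:=\bar x+(1-p)\psi^v,\qquad b^v:=\bar x-p\,\psi^v,\qquad e^{ij}:=\bar x+p(1-p)R\,(\psi^i-\psi^j).$$

Adjacent vertices satisfy $\|\psi^i-\psi^j\|_\infty\le1/R$, so all these points lie in $[0,1]^N$. Each differs from $\bar x$ only within one ball of radius $R$ in $H$, and such a ball has at most $(d+1)^R$ vertices. Hence they are all scenarios.

For an edge $ij$ we have $p\,a^i+(1-p)b^j=(1-1/R)\bar x+(1/R)e^{ij}$. Since $Y_{ij}$ is affine and $Y_{ij}(e^{ij})\ge0$,

$$Y_{ij}(\bar x)\ \le\ p\,Y_{ij}(a^i)+(1-p)\,Y_{ij}(b^j)+\frac1R\,Y_{ij}(\bar x). \tag{5}$$

Sum (5) over the edges. Bound the first and third terms by the capacity constraint of facility $i$ at $a^i$ and at $\bar x$. Bound the second by the demand constraint of customer $j$ at $b^j$, where its demand is $q$ because $b_j^j=0$. This gives

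$$\sum_{ij\in H}Y_{ij}(\bar x)\ \le\ \Big(p+\frac1R\Big)\mathbf 1^\top Z+(1-p)\sum_j\big(q+\theta_j(b^j)\big).$$

Finally, $\bar x=p\,a^j+(1-p)b^j$ and $\theta_j(a^j)\ge0$ imply $(1-p)\theta_j(b^j)\le\theta_j(\bar x)$. The profit of the rule at $\bar x$ is $\sum_{ij\in H}Y_{ij}(\bar x)-\sum_j\theta_j(\bar x)$, which therefore obeys the claimed bound. □

### 5.3. Proof of Theorem 2

For RC, take one facility with margin 1 to each of $N$ customers, and let $\Gamma=1$. Then $G(Z)=\min\{Z,N-\varepsilon\}$ and $G_{\rm RC}(Z)=\min\{Z,qN\}$. Part (a) follows with $Z=N$ and $N$ large. With $C=s$, the optimal capacity is $N-\varepsilon$ and has intensity $s$, whereas RC chooses $qN$. The ratio of their profits tends to $q$, which gives (b).

Now let $\mathcal M$ be affine or lifted. Given $p\in(0,1/\alpha)$, $R$ and $\zeta$, let $H$ be the graph of Lemma 2(a) and let $d$ be its degree bound. Set

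$$m:=q(1+\alpha rp)<1,\qquad \Gamma:=\lceil(1-\alpha p)N\rceil+(d+1)^R .$$

Since $m=1-\varepsilon(1-\alpha p)$, we have $N-\varepsilon\Gamma\ge(m-\zeta)N$ for large $N$. Lemmas 2(b) and 3 then both apply.

*Part (a).* Take $p=1/(1+\sqrt{1+\alpha r})$, which is less than $1/2$. For small $\zeta$,

$$\frac{G_{\mathcal M}(m\mathbf 1)}{G(m\mathbf 1)}\ \le\ \frac{(p+1/R)\,m+(1-p)\,q}{m-3\zeta}.$$

By (4), the right-hand side tends to $\rho_{\mathcal M}$ as $R\to\infty$ and $\zeta\to0$.

*Part (b).* Let $C=s\mathbf 1$, $p<\min\{s,1/\alpha\}$ and $1/R<s-p$. The capacities $m\mathbf 1$ show that

$$f^*\ge\big((1-s)m-3\zeta\big)N, \tag{6}$$

which is positive for small $\zeta$. Every $Z$ satisfies $G(Z)\le\mathbf 1^\top Z$. It also satisfies $G(Z)\le mN$, because total demand at $\bar x$ is $mN$. An optimal $Z$ therefore has

$$s\le s(Z)=1-f^*/G(Z)\le s+3\zeta/m .$$

Building capacity $q$ everywhere and shipping $q$ along the perfect matching is feasible for $\mathcal M$. Together with Lemma 3, this gives

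$$(1-s)qN\ \le\ f^*_{\mathcal M}\ \le\ (1-p)qN-(s-p-1/R)\,\mathbf 1^\top Z_{\mathcal M}.$$

Hence $\mathbf 1^\top Z_{\mathcal M}\le qN(s-p)/(s-p-1/R)$. The true profit of this plan is at most $(1-s)\mathbf 1^\top Z_{\mathcal M}$, so (6) yields

$$\frac{f(I_{\mathcal M},Z_{\mathcal M})}{f^*}\ \le\ \frac{s-p}{s-p-1/R}\cdot\frac{(1-s)\,q}{(1-s)\,m-3\zeta}.$$

The right-hand side tends to $1/(1+\alpha rp)$ as $R\to\infty$ and $\zeta\to0$. It remains to choose $p$ so that $\alpha p$ is close to $\min\{\alpha s,1\}=\sigma_{\mathcal M}(s)$, then to choose $R$ and $\zeta$, and finally $N$. □

*Remark 1.* In the instances of part (b), RC earns $(1-s)qN$. Even ELAARC therefore gains almost nothing over static shipments, while full flexibility increases profit by a factor close to $1+rs$.

## 6. Limits of all polynomial-time approximations

Theorem 2 leaves open whether some other tractable method, such as a semidefinite model or a different lifting, could improve on RFVB2. Our first answer uses the Small-Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer (2010). It asserts that for every $\nu>0$ there is $\beta>0$ for which the following is NP-hard: given a regular weighted graph, distinguish the case where some set containing a fraction $\beta$ of the vertices has edge expansion at most $\nu$ from the case where all such sets have edge expansion at least $1-\nu$.

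In this section $K=0$, so we open all sites and write $f(Z)$. RFVB2 is then a linear program of polynomial size.

**Theorem 3.** *Assume SSEH and P ≠ NP. Fix a rational $\varepsilon\in(0,1)$, a number $\tau>0$ and a nonempty open interval $J\subseteq(0,1)$. No polynomial-time algorithm performs either of the following tasks on all single-period instances with $K=0$ and an integer budget that satisfy Assumption 1.*

*(a) Given $Z$, return a number $v$ with $(\rho_{\rm RFVB2}+\tau)\,G(Z)\le v\le G(Z)$.*

*(b) Return capacities $Z'$ and a number $v\le f(Z')$ such that*

$$v\ \ge\ \Big(\frac1{1+r\,s(Z)}+\tau\Big)f(Z)\qquad\text{for every }Z\text{ with }s(Z)\in J .$$

Part (b) says that the guarantee of Theorem 1(b) for RFVB2 cannot be improved on any interval of capital intensities. The proof is in Appendix A. It starts from a result of Manurangsi (2017) and shows that a disperser is hard to tell apart from a network with a hidden region that cannot be supplied from outside. Part (b) needs a further step, since a planner could simply build inside that region. We adjust the capacity prices repeatedly to discourage this, in the spirit of the passage from approximate optimization to separation in Carr and Vempala (2002).

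SSEH is unnecessary if the uncertainty set is allowed to be more general. Call an instance *polyhedral* if $\mathcal D$ is any nonempty polytope in $[q\bar D,\bar D]$, described by linear inequalities in $D$ and auxiliary variables. Lemma 1 applies with $\omega=r$. The best rule of the form used there thus retains both guarantees of RFVB2, and it can be found by linear programming.

**Theorem 4.** *Fix rational $\varepsilon,s\in(0,1)$ and $\tau>0$. On single-period polyhedral instances with $K=0$, task (a) of Theorem 3 is NP-hard. It is also NP-hard to return a number $v$ with*

$$\Big(\frac1{1+rs}+\tau\Big)f^*\le v\le f^*,$$

*even when some optimal plan is known to have capital intensity in $[s,s+\tau]$.*

The proof, in Appendix B, combines Label Cover with the long-code encoding of Bellare et al. (1998). It is related to the hardness of maximizing a norm over a polytope (Brieden 2002).

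## 7. Conclusion

Under bounded relative deviations, the six models of Ardestani-Jaafari and Delage have only two distinct worst-case ratios. Table 2 evaluates them at the deviation levels used in those authors' experiments.

**Table 2** Supremum of the share of operating profit lost at given capacities, $1-\rho_{\mathcal M}$

| Models | $\varepsilon=0.15$ | $\varepsilon=0.30$ | $\varepsilon=0.45$ |
|---|---|---|---|
| RC | 15.0% | 30.0% | 45.0% |
| RFVB1, AARC | 7.5% | 15.4% | 23.8% |
| RFVB2, LAARC, ELAARC, HD-ELAARC | 4.1% | 8.9% | 14.8% |

RFVB2 has only $O(LNT)$ coefficients, yet its guarantee is strictly better than that of the larger AARC. This is a worst-case counterpart of a ranking that those authors observed in their multi-period experiments. Under the hypotheses of Theorem 3, no polynomial-time method can certify more.

Our examples are large, have one period, and use non-Euclidean distances. They are consistent with the very small gaps reported for LAARC and ELAARC on random planar instances. We have not determined the exact ratios for planar networks or for stationary demand over long horizons, and we do not claim that the fixed-cost factor in Corollary 1 is tight.

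## Endnote

1. That model, called FVB by Ardestani-Jaafari and Delage, has no positive guarantee for any $\varepsilon>0$. Take one facility and one customer, with $\bar D=1$, $\hat D=\varepsilon$, $\Gamma=1$, price 1, free transportation and production cost $(1-\varepsilon)/(1+\varepsilon)$. FVB produces for the highest demand and sells for the lowest, so it earns nothing, although the margin is positive.

## References

Ardestani-Jaafari, A., E. Delage. 2018. The value of flexibility in robust location-transportation problems. *Transportation Science* **52**(1) 189–209.

Ardestani-Jaafari, A., E. Delage. 2021. Linearized robust counterparts of two-stage robust optimization problems with applications in operations management. *INFORMS Journal on Computing* **33**(3) 1138–1161.

Arora, S., C. Lund, R. Motwani, M. Sudan, M. Szegedy. 1998. Proof verification and the hardness of approximation problems. *Journal of the ACM* **45**(3) 501–555.

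Atamtürk, A., M. Zhang. 2007. Two-stage robust network flow and design under demand uncertainty. *Operations Research* **55**(4) 662–673.

Baron, O., J. Milner, H. Naseraldin. 2011. Facility location: A robust optimization approach. *Production and Operations Management* **20**(5) 772–785.

Bellare, M., O. Goldreich, M. Sudan. 1998. Free bits, PCPs, and nonapproximability: Towards tight results. *SIAM Journal on Computing* **27**(3) 804–915.

Ben-Tal, A., A. Goryashko, E. Guslitzer, A. Nemirovski. 2004. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming* **99**(2) 351–376.

Bertsimas, D., H. Bidkhori. 2015. On the performance of affine policies for two-stage adaptive optimization: A geometric perspective. *Mathematical Programming* **153**(2) 577–594.

Bertsimas, D., V. Goyal. 2012. On the power and limitations of affine policies in two-stage adaptive optimization. *Mathematical Programming* **134**(2) 491–531.

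Bertsimas, D., V. Goyal, X. A. Sun. 2011. A geometric characterization of the power of finite adaptability in multistage stochastic and adaptive optimization. *Mathematics of Operations Research* **36**(1) 24–54.

Bertsimas, D., E. Nasrabadi, J. B. Orlin. 2016. On the power of randomization in network interdiction. *Operations Research Letters* **44**(1) 114–120.

Brieden, A. 2002. Geometric optimization problems likely not contained in APX. *Discrete & Computational Geometry* **28**(2) 201–209.

Carr, R., S. Vempala. 2002. Randomized metarounding. *Random Structures & Algorithms* **20**(3) 343–352.

Charikar, M., K. Makarychev, Y. Makarychev. 2009. Integrality gaps for Sherali–Adams relaxations. *Proceedings of STOC*, 283–292.

Chen, X., Y. Zhang. 2009. Uncertain linear programs: Extended affinely adjustable robust counterparts. *Operations Research* **57**(6) 1469–1482.

Chou, M. C., G. A. Chua, C.-P. Teo, H. Zheng. 2011. Process flexibility revisited: The graph expander and its applications. *Operations Research* **59**(5) 1090–1105.

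El Housni, O., V. Goyal. 2021. On the optimality of affine policies for budgeted uncertainty sets. *Mathematics of Operations Research* **46**(2) 674–711.

Feige, U. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM* **45**(4) 634–652.

Leclère, V. 2026. When is affine recourse universally exact in two-stage robust linear programs? arXiv:2612.13389.

Leighton, T., S. Rao. 1999. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM* **46**(6) 787–832.

Manurangsi, P. 2017. Inapproximability of maximum biclique problems, minimum k-cut and densest at-least-k-subgraph from the small set expansion hypothesis. arXiv:1705.03581.

Raghavendra, P., D. Steurer. 2010. Graph expansion and the unique games conjecture. *Proceedings of STOC*, 755–764.

Raz, R. 1998. A parallel repetition theorem. *SIAM Journal on Computing* **27**(3) 763–803.

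Thomä, S., M. Schiffer, W. Wiesemann. 2024. A note on piecewise affine decision rules for robust, stochastic, and data-driven optimization. arXiv:2409.10295.

Zeng, B., L. Zhao. 2013. Solving two-stage robust optimization problems using a column-and-constraint generation method. *Operations Research Letters* **41**(5) 457–461.

## Appendix A: Proof of Theorem 3

### A.1. A hard family of networks

We use the following result, stated here for the bipartite complement of the graph in the original.

**Theorem 5** (Manurangsi 2017, Lemma 9). *Assume SSEH. For every $\beta>0$, given a bipartite graph with $n$ vertices on each side, it is NP-hard to distinguish between two cases: there are sets of at least $(1/2-\beta)n$ vertices on each side with no edge between them, or the graph is a $\beta$-disperser.*

We need the same statement for an unequal split.

**Lemma 4.** *Assume SSEH. Let $p=P/2^k\in(0,1)$ with $P$ and $k$ integers, and let $\zeta>0$ be sufficiently small. Given a bipartite graph $H$ on $N$ facilities and $N$ customers, it is NP-hard to distinguish between the following cases.*

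- *Yes: some set $S$ of at least $(p-\zeta)N$ customers has all its neighbors in a set $F$ of at most $(p+\zeta)N$ facilities.*
- *No: $H$ is a $\zeta$-disperser.*

*Proof:* Take a graph $H_0$ from Theorem 5 with $\beta=\zeta/k$. We may assume $n\ge1/\beta$. The facilities and customers of $H$ are the $k$-tuples of those of $H_0$, and two tuples are adjacent if they are adjacent in every coordinate. Thus $N=n^k$.

Suppose that $H_0$ has no edge between a customer set $S_0$ and a facility set $F_0$ as in the first case of Theorem 5. After shrinking them, both have density within $\beta$ of $1/2$. Label a customer tuple with the bits $1\{j_l\in S_0\}$ and a facility tuple with the bits $1\{i_l\notin F_0\}$, for $l=1,\dots,k$. Along any edge, each bit of the facility is at least the corresponding bit of the customer.

Let $S$ and $F$ consist of the customers and facilities whose label, read as a binary number, is at least $2^k-P$. Then $F$ contains every neighbor of $S$. The label of a random tuple is within total variation distance $k\beta=\zeta$ of uniform. Both $S$ and $F$ therefore have density within $\zeta$ of $p$.

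For the second case, it suffices to show that the product of a $\beta$-disperser and a $\beta'$-disperser is a $(\beta+\beta')$-disperser. Take a set of density at least $\beta+\beta'$ on each side of the product. For each set, at least a fraction $\beta$ of the first coordinates have a fiber of density at least $\beta'$. Two such first coordinates are adjacent in the first graph, and their fibers are joined by an edge in the second. □

Consider the instance of $H$ with $\Gamma=\lfloor(1-p+\zeta)N\rfloor$. Put $m:=q(1+rp)$ and $Z^\circ:=m\mathbf 1$. In the Yes case, the budget suffices to lower every demand outside $S$ to $q$. Profitable deliveries to $S$ come only from $F$, so

$$G(Z)\ \le\ \sum_{i\in F}Z_i+\big((1-p)q+\zeta\big)N\qquad\text{for all }Z\ge0. \tag{7}$$

In the No case, Lemma 2(b) gives

$$G(Z^\circ)\ge(m-3\zeta)N. \tag{8}$$

### A.2. Proof of part (a)

In the Yes case, (7) gives $G(Z^\circ)\le(pm+(1-p)q+2\zeta)N$. As $\zeta\to0$, the ratio of this bound to the bound in (8) tends to $p+(1-p)/(1+rp)$. By (4), we can choose a dyadic $p$ and then $\zeta$ so that the ratio is below $\rho_{\rm RFVB2}+\tau$. An algorithm for task (a) would then distinguish the two cases. □

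### A.3. Proof of part (b)

Suppose that an algorithm for task (b) exists. Choose a dyadic $p\in J$ and define $\kappa$ and $\varphi$ by (2) with $\omega=r$. Note that $\kappa m=1/(1+rp)\le1$. The strictly convex function $\varphi$ is minimized at $p$, which is interior to $J$. Hence there is $\gamma>0$ such that

$$\varphi(s)+\tau(1-s)\,1\{s\in J\}\ \ge\ \varphi(p)+\gamma\qquad\text{for all }s\ge0. \tag{9}$$

Choose a small $\zeta$, with $1/\zeta$ an integer, such that $(\varphi(p)+\gamma)(m-3\zeta)\ge\varphi(p)m+4\zeta$. Put $A:=\varphi(p)m+2\zeta$.

Starting from $C=0$, repeat the following steps on the instance of $H$.

**Step 1.** With capacity costs $C$, run both the supposed algorithm and RFVB2. Keep the pair $(Z',v)$ with the larger certified value, so that $0\le v\le G(Z')-C^\top Z'$.

**Step 2.** If $v+\kappa C^\top Z^\circ<(A+2\zeta)N$, stop and answer Yes.

**Step 3.** Let $Z_i'':=\min\{2N,\ \zeta\lceil Z_i'/\zeta\rceil\}$ and $g:=\kappa Z^\circ-Z''$. Replace $C$ by the projection of $C-\frac{\zeta}{4N^2}\,g$ onto $[0,1]^N$.

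If Step 3 is executed more than $4N^2/\zeta^2$ times, answer No. All the cost vectors have a common denominator of size $O(N^2)$, so the procedure runs in polynomial time.

*The No case.* Let $s=C^\top Z^\circ/G(Z^\circ)$. We have $v\ge G(Z^\circ)(1-s)/(1+rs)$. This follows from Theorem 1(b) if $s<1$, and from $v\ge0$ otherwise. If $s\in J$, the supposed algorithm adds $\tau(1-s)G(Z^\circ)$ to this bound. By (8) and (9),

$$v+\kappa C^\top Z^\circ\ \ge\ (\varphi(p)+\gamma)\,G(Z^\circ)\ \ge\ (A+2\zeta)N .$$

The procedure never stops in Step 2, so it answers No.

*The Yes case.* Let $C^\circ$ be the indicator vector of $F$. Whenever Step 3 is reached, (7) gives

$$G(Z'')+(C^\circ)^\top g\ \le\ \big((1-p)q+\zeta\big)N+\kappa m(p+\zeta)N\ \le\ AN .$$

Total demand never exceeds $2N$, so $G(Z'')\ge G(Z')$. Moreover, $C^\top Z''\le C^\top Z'+\zeta N$. Since the procedure did not stop in Step 2,

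$$G(Z'')+C^\top g\ \ge\ v-\zeta N+\kappa C^\top Z^\circ\ \ge\ (A+\zeta)N .$$

Subtracting gives $(C-C^\circ)^\top g\ge\zeta N$. We also have $\|g\|_2^2\le4N^3$, and projection does not increase the distance to $C^\circ$. Each execution of Step 3 therefore reduces $\|C-C^\circ\|_2^2$ by at least

$$2\cdot\frac{\zeta}{4N^2}\cdot\zeta N-\frac{\zeta^2}{16N^4}\cdot4N^3=\frac{\zeta^2}{4N}.$$

This squared distance starts at no more than $N$. Step 3 is thus executed at most $4N^2/\zeta^2$ times, and the procedure answers Yes.

The procedure solves the problem of Lemma 4 in polynomial time, which contradicts the hypotheses. □

## Appendix B: Proof of Theorem 4

We use the hardness of Label Cover (Arora et al. 1998, Raz 1998), in the regular form that follows from Feige (1998). An instance is a bipartite graph $(U,V,E)$ in which all vertices of $V$ have the same degree, together with maps $\pi_e:\Sigma_U\to\Sigma_V$ for $e\in E$. A labeling satisfies the edge $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. For every $\zeta\in(0,1)$, there are fixed alphabets $\Sigma_U$ and $\Sigma_V$ for which it is NP-hard to distinguish the case where some labeling satisfies all edges (Yes) from the case where every labeling satisfies at most a fraction $\zeta^2$ of them (No).

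*Construction.* Let $p=P/Q\in(0,1)$ be rational, put $m:=q+\varepsilon p$, and fix $B\subset\mathbb Z_Q$ with $|B|=P$. The auxiliary variables $y=(y_u)_{u\in U}$ are probability distributions on $\Sigma_U\times\mathbb Z_Q$. For $v\in V$, let $z_v$ be the distribution of $(\pi_e(a),c)$, where $e=(u,v)$ is a uniform edge at $v$ and $(a,c)$ is drawn from $y_u$.

There is one customer for each pair $(v,g)$ with $v\in V$ and $g:\Sigma_V\to\mathbb Z_Q$. Define

$$x_{v,g}(y):=\Pr_{(b,c)\sim z_v}\big[g(b)+c\in B\big],$$

which is linear in $y$. Let $\bar D=\mathbf 1$ and

$$\mathcal D:=\{D:\ q\mathbf 1+\varepsilon x(y)\le D\le\mathbf 1\ \text{ for some }y\}.$$

Each of the $N$ customers has its own facility, with margin 1 to that customer and 0 to all others. The instance has polynomial size, and

$$G(Z)=\min_y\sum_j\min\{Z_j,\ q+\varepsilon x_j(y)\}.$$

*The Yes case.* Draw one uniform $c\in\mathbb Z_Q$. Let each $y_u$ be the point mass at $(a_u,c)$, where $a_u$ is the label of $u$ in a satisfying labeling. Every $z_v$ is then a point mass. Hence each $x_j$ equals 1 with probability $p$ and 0 otherwise. Averaging over $c$ gives

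$$G(Z)\le p\,\mathbf 1^\top Z+(1-p)qN\qquad\text{for all }Z\ge0. \tag{10}$$

*The No case.* Fix $y$, and let $z_v(b)$ be the marginal probability of the label $b$. For uniform $g$, the variable $x_{v,g}$ has mean $p$. It is a sum over $b$ of independent terms with values in $[0,z_v(b)]$, so its variance is at most $\sum_bz_v(b)^2$.

Now label all vertices independently, using the label marginals of $y_u$ and $z_v$. The expected fraction of satisfied edges is the average over $v$ of $\sum_bz_v(b)^2$. This average is therefore at most $\zeta^2$. By the Cauchy–Schwarz inequality, $\sum_j|x_j(y)-p|\le\zeta N$. Since $y$ was arbitrary,

$$G(m\mathbf 1)\ge(m-\zeta)N. \tag{11}$$

*Evaluating given capacities.* At $Z=m\mathbf 1$, the ratio of the bounds (10) and (11) tends to $p+(1-p)/(1+rp)$ as $\zeta\to0$. By (4), a rational $p$ makes this limit arbitrarily close to $\rho_{\rm RFVB2}$. This proves the first claim.

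*Optimizing capacities.* Take $p=s$ and $C=s\mathbf 1$. In the Yes case, (10) gives $f^*\le(1-s)qN$. The capacities $q\mathbf 1$ attain this value and have intensity $s$.

In the No case, (11) gives $f^*\ge((1-s)m-\zeta)N$. Since $\sum_jx_j(y)=pN$, every $Z$ satisfies $G(Z)\le\min\{\mathbf 1^\top Z,mN\}$. As in Section 5.3, every optimal plan then has intensity in $[s,s+\zeta/m]$.

As $\zeta\to0$, the ratio of the two bounds on $f^*$ tends to $q/m=1/(1+rs)$. This proves the second claim. □
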